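# Instance-Optimal Private Estimation Without Knowing the Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** McMillan, Smith and Ullman constructed, for each sufficiently regular one-parameter exponential family, a differentially private estimator that attains the local minimax rate. We show that the private computation need not know the family. A single release attains that rate in all of these families at once, up to an absolute constant. On an ordered domain of size $N$, a single release is instance optimal for all monotone likelihood ratio families, without regularity conditions, whenever $\varepsilon\le 1/\mathrm{poly}(\log^*N)$ and the sample is large enough to find a median privately. This holds even under pure differential privacy. For constant $\varepsilon$ we prove that not knowing the family has a cost: the sample size must grow by a factor between $\Omega(\sqrt{\log^*N})$ and $\tilde O(\log^*N)$. The lower bound is tight up to logarithmic factors when $\delta=1/\mathrm{poly}(\log^*N)$.

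## 1 Introduction

A curator who publishes statistics under differential privacy [DMNS06] often does so before anyone has chosen a model. Different analysts later fit different families to the same release, and returning to the data for each of them would cost additional privacy.

The strongest accuracy guarantees for private estimation assume that the model comes first. An estimator is *locally minimax*, or *instance optimal*, if at every distribution its error is comparable to the distance to the farthest alternative that no private test can rule out. The main theorem of McMillan, Smith and Ullman [MSU22] says that, under moment and smoothness conditions, *for every* one-parameter exponential family *there is* an instance-optimal private algorithm. The algorithm and the constant in its guarantee both depend on the family.

This paper exchanges the two quantifiers. The family is used only in post-processing, so any number of analysts can share one privacy budget. We give:

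- One release that serves every monotone likelihood ratio (MLR) family on a finite ordered domain (Theorem 1).
- A lower bound showing that such a release must pay a factor $\sqrt{\log^*N}$ when $\varepsilon$ is constant (Theorem 2).
- One release on the real line that gives the guarantee of [MSU22] for all of their families simultaneously, with an absolute constant (Theorem 3).

*Monotone Likelihood Ratio Families (Section 3).* The release consists of noisy counts of the points beyond geometrically spaced tail quantiles. Counts near the centre have large sampling error and tolerate large noise, so the privacy costs form a convergent series. The difficulty lies in the far tails, where too few points are available to publish a quantile. Our pure-DP release does not publish those quantiles. The analyst reconstructs them from the centre outward, using shared randomness and the current estimate of the distribution.

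*The Price of Not Knowing the Family (Section 4).* A Ramsey argument finds part of the domain on which a given release reveals little beyond the number of points lying there. Random fluctuation in that number hides a difference that a test designed for the pair would detect.

*Exponential Families (Section 5).* On the real line we privately choose a grid and apply the finite-domain release. When the kurtosis is bounded, the far tails carry too little information for the price above to appear.

Two gaps remain. For very small $\delta$ our upper and lower bounds on the price differ quadratically, and they do not match for intermediate $\varepsilon$. We make no claim about computational efficiency.

### 1.1 Related Work

*Instance Optimality.* Canonne et al. [CKMSU19] characterised the sample complexity of private simple hypothesis testing, and [MSU22] turned this into a benchmark for estimation. The closest later work is that of Asi et al. [ADHLR24], whose mechanisms are instance optimal for general problems up to logarithmic factors. Those mechanisms compute distances or likelihood ratios within the family. Chen, Pasupathy and Awan [CPA26] obtain asymptotically efficient tests under Gaussian differential privacy from an adaptively clamped mean, assuming subexponential tails and a bounded density. Dong and Yi [DY21] estimate the mean, variance and interquartile range without a model.

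*One Release for Many Users.* For a single count, one mechanism is optimal for all Bayesian users [GRS09]. Exact optimality of this kind fails for richer queries [BN10]. We ask for optimality up to constants, with the family playing the role of the user.

*Quantiles and Testing.* Without privacy, Wang and Gao [WG26], following Compton and Valiant [CV25], show that dyadic quantiles determine the Hellinger modulus of symmetric log-concave location families. Lemma 3.3 is in the same spirit. Quantisers with logarithmically many cells, designed for a known pair, appear in [PJL24].

*Interior Points and Replicability.* We use the interior point algorithm of Cohen et al. [CLNSS23] as a black box. The first $\log^*$ lower bounds in this area are due to [BNSV15], and the use of Ramsey theory to [ALMM19]. Making a private algorithm replicable [ILPS22] by correlated sampling is an idea of Bun et al. [BGH+23]. We also use subsample-and-aggregate [NRS07], estimation over nets in the manner of Le Cam and Birgé [Bir06], and range finding by histograms [KV18].

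## 2 Local Estimation Rates and Private Testing

Throughout, $\varepsilon\in(0,1]$. The symbols $C,c,\lesssim,\gtrsim$ refer to absolute constants.

### 2.1 Local Rates and Family-Independent Releases

Two datasets are *neighbours* if they differ in one entry. An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$ for all neighbours $x,x'$ and all events $E$. When $\delta=0$ we write $\varepsilon$-DP. A *release* is a private algorithm that is not told the family. A *decoder* is a function of its output and may depend on the family.

For a family $\{P_\theta\}_{\theta\in\Theta}$ with $\Theta\subseteq\mathbb R$, define the modulus
$$\omega_n(\theta;\eta,\beta)=\sup\big\{|\theta'-\theta| : \text{no $\eta$-DP test of $P_\theta$ against $P_{\theta'}$ on $\lfloor n\rfloor$ samples has both errors}\le\beta\big\}.$$
We omit $\beta$ when it equals $1/4$. The optimal local estimation rate of [MSU22, Section 2] is $\frac12\omega_n(\theta;\varepsilon)$.

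### 2.2 A Lower Bound for Private Tests

For $\eta\in(0,1]$ and distributions with densities $p,q$, let
$$D_\eta(P,Q)=\int\min\Big\{\frac{(p-q)^2}{p+q},\ \eta|p-q|\Big\}.$$
Directly from the definition,
$$D_\eta\le\max\{1,\eta/\eta'\}\,D_{\eta'}.\tag{1}$$
Clipped divergences of this kind govern private testing [CKMSU19, ADHLR24]. We need only the following lower bounds, which are proved in Appendix A for completeness.

**Lemma 2.1.** *Let $D=D_\eta(P,Q)$.*

*(a) If the outputs of $M$ on any two neighbours are within total variation distance $2\eta$, then $\mathrm{TV}(M(P^n),M(Q^n))\le4nD+2\sqrt{2nD}$.*

*(b) If $\beta\le1/4$ and $nD\le\log(1/\beta)/350$, then no $\eta$-DP test on $n$ samples has both errors at most $\beta$.*

By part (b), a bound $nD_\eta(P_\theta,P_{\hat\theta})\lesssim\log(1/\beta)$ implies $|\hat\theta-\theta|\le\omega_{n/C}(\theta;\eta,\beta)$.

## 3 Monotone Likelihood Ratio Families: Uniform Achievability from One Release

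Let $\mathcal X$ be a totally ordered set with $N\ge2$ elements, and let $L=\max\{2,\log^*N\}$. Write $P\preceq Q$ if $q(y)p(x)\ge q(x)p(y)$ for all $x<y$. A family is *MLR* if $P_\theta\preceq P_{\theta'}$ whenever $\theta<\theta'$. Summing this inequality shows that $P_\theta(X>t)$ is nondecreasing in $\theta$, and that merging intervals of the domain preserves the MLR property.

**Theorem 1 (Uniform achievability from one release).** *Let $\delta\in[0,1/2]$ and put*
$$K=\frac1\varepsilon\min\Big\{\log N,\ L\log^2\frac L\delta\Big\},\qquad \Gamma=\min\Big\{\sqrt L\log\frac L\delta,\ L\log^3(2L)\Big\},\qquad \eta=\min\Big\{\varepsilon,\frac{\sqrt\varepsilon}{\Gamma}\Big\}.$$
*For every $n\ge CK$ there is an $(\varepsilon,\delta)$-DP release on $\mathcal X^n$ with the following property. Every MLR family on $\mathcal X$ has a decoder $\hat\theta$ such that, for every $\theta$, with probability at least $3/4$ under $P_\theta$,*
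$$nD_\eta(P_\theta,P_{\hat\theta})\le C\qquad\text{and}\qquad|\hat\theta-\theta|\le\omega_{n/C}(\theta;\eta).$$

If $\varepsilon\le\Gamma^{-2}$ then $\eta=\varepsilon$, and the release is instance optimal in every MLR family up to a constant factor in the sample size. The theorem follows from Propositions 3.5 and 3.6, which give the two terms in $\Gamma$, together with (1) and Lemma 2.1(b).

### 3.1 Examples

Take $\mathcal X=\{0,\dots,N-1\}$ and suppose that $n\eta$ is large. If the data are Bernoulli$(\theta)$, the bound on $D_\eta$ gives error $O(\sqrt{\theta(1-\theta)/n}+1/(n\eta))$, uniformly over $\theta\in[0,1]$. If the data are uniform on $\{1,\dots,\theta\}$, the same release gives error $O(\theta/(n\eta))$. The first family has unbounded kurtosis, and the second is not an exponential family.

### 3.2 Finding Tail Quantiles

An *interior point* of a dataset is an element of $\mathcal X$ lying weakly between its minimum and maximum.

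**Lemma 3.1.** *Let $\beta,\delta\in(0,1/2]$. An interior point of any $k$ elements of $\mathcal X$ can be found with probability at least $1-\beta$*

*(a) by an $\varepsilon$-DP algorithm, if $k\ge C\log(N/\beta)/\varepsilon$;*

*(b) by an $(\varepsilon,\delta)$-DP algorithm, if $k\ge CL\log^2(L/(\beta\delta))/\varepsilon$.*

Part (a) is the exponential mechanism [MT07] with score $\min\{\#\{x_i\le t\},\#\{x_i\ge t\}\}$. Part (b) is due to [CLNSS23]. We always present the input in random order, so only its multiset matters.

Call $t$ an *upper $u$-quantile* of $P$ if $P(X>t)\le4u$ and $P(X\ge t)\ge u/2$. Every construction below is carried out twice, once in the given order and once in the reversed order. We call these the upper and lower *sides*, and describe only the upper one.

Let $1/u\ge16$ be an integer. The *slice* of a block of $k/u$ points is the multiset of its $(k+1)$st through $2k$th largest entries.

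**Lemma 3.2.** *Replacing one point of the block replaces at most one element of the slice. If the block is drawn from $P$, then with probability at least $1-2e^{-k/6}$ every interior point of the slice is an upper $u$-quantile.*

*Proof.* A replacement shifts a contiguous part of the sorted block by one position, which gives the first claim. Let $A$ be the largest upper set with $P(A)<u/2$, and let $A'$ be the smallest with $P(A')>4u$. If some interior point of the slice is not a quantile, then either $A$ contains more than $k$ points of the block or $A'$ contains fewer than $2k$. By Chernoff bounds these events have probability at most $e^{-k/6}$ and $e^{-k/2}$. ∎

### 3.3 Decoding from Noisy Tail Counts

Reserve $m=\lfloor n/2\rfloor$ points as the *counting sample*. Given a parameter $R\ge1$, let $J$ be the largest positive integer with $16^JR\le m$, or $J=1$ if there is none. For levels $j=1,\dots,J$ set
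$$u_j=16^{j-J-1},\qquad r_j=16^{j-1}R.$$
Then
$$mu_j\le16r_j\ \text{ always},\qquad r_j\le mu_j\ \text{ if }J\ge2.\tag{2}$$

Each side of level $j$ has a threshold $t_j$. We call it *valid* if it is a $u_j$-quantile, on that side, of the data distribution. Its two *noisy counts* are the numbers of counting points in $\{X>t_j\}$ and in $\{X\ge t_j\}$. Each is perturbed by independent Laplace noise of scale $2^{j+2}/\varepsilon$ and rounded to the nearest integer. For fixed thresholds, all the noisy counts together are $\varepsilon$-DP, since $4\sum_j2^{-j-2}\le1$.

**Algorithm 1 (Decoder from level $i$, with parameter $s$).**

1. On each side, split the levels $i,\dots,J$ into maximal runs with a common threshold $t$. Keep the set $\{X>t\}$ from the first level of each run and the set $\{X\ge t\}$ from the last. Write $j(A)$ for the level of a kept set $A$.
2. Let $v(\theta)$ be the vector with one coordinate $mP_\theta(A)/\sqrt{r_{j(A)}}$ for each kept set. Let $\hat v$ be the vector of corresponding noisy counts, scaled in the same way.
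3. Let $\mathcal N\subseteq\Theta$ be a maximal set whose images under $v$ are pairwise at Euclidean distance at least $\sqrt s$. Output a $\hat\theta\in\mathcal N$ minimising $\|\hat v-v(\hat\theta)\|$.

The set $\mathcal N$ is finite because $v$ is bounded. Nets and tie-breaking rules are fixed in advance, so the decoder is deterministic. The next two lemmas are proved in Appendix B.

**Lemma 3.3.** *Suppose the thresholds at levels $i,\dots,J$ are valid for $P$. Then $P(A)\le64u_{j(A)}$ for every kept set $A$. Moreover, if $P\preceq Q$ or $Q\preceq P$, then for every $\eta\in(0,1]$,*
$$mD_\eta(P,Q)\lesssim S+\eta\sqrt{r_iS},\qquad\text{where } S=\sum_A\frac{m^2(Q(A)-P(A))^2}{r_{j(A)}}.$$

**Lemma 3.4.** *Fix thresholds at levels $i,\dots,J$ that are valid for $P_\theta$, and draw the counting sample from $P_\theta$. If $4\le s\le4^{i-1}\varepsilon^2R$, then with probability at least $1-e^{-s}$ the output of Algorithm 1 satisfies*
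$$mD_\eta(P_\theta,P_{\theta'})\le C\big(s+\eta\sqrt{sr_i}\big)\quad\text{for all $\eta\in(0,1]$ and all $\theta'\in\Theta$ weakly between $\theta$ and $\hat\theta$.}\tag{3}$$

### 3.4 Publishing the Thresholds

**Proposition 3.5.** *Let $\beta\in(0,1/4]$ and $\delta\in[0,1/2]$, and put*
$$K_\beta=\frac1\varepsilon\min\Big\{\log\frac N\beta,\ L\log^2\frac L{\beta\delta}\Big\},\qquad\eta=\min\Big\{\varepsilon,\sqrt{\frac{\log(1/\beta)}{K_\beta}}\Big\}.$$
*For $n\ge CK_\beta$ there is an $(\varepsilon,\delta)$-DP release for which every MLR family has a decoder with the following property. For every $\theta$, with probability at least $1-\beta/2$, all $\theta'\in\Theta$ weakly between $\theta$ and $\hat\theta$ satisfy $nD_\eta(P_\theta,P_{\theta'})\lesssim\log(1/\beta)$.*

*Proof.* Let $k=\lceil C'K_\beta\rceil$ for a large constant $C'$. Let $s=4\log(1/\beta)$ and $R=\max\{3k,s/\varepsilon^2\}$. For each side and level $j$, take a fresh block of $j^2k/u_j$ points outside the counting sample, and let $t_j$ be a private interior point of its slice. Publish all thresholds and noisy counts.

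The blocks use $2k\sum_jj^2/u_j\le3k\,16^J$ points. This is at most $3km/R\le m$ if $16R\le m$, and it equals $48k\le m$ otherwise. Each data point lies in at most one block or in the counting sample, so the release is $(\varepsilon,\delta)$-DP.

By Lemmas 3.1 and 3.2, each threshold at level $j$ is invalid with probability at most $2\beta^{6j}$. Run Algorithm 1 from level $1$ and apply Lemma 3.4. The total failure probability is at most $4\sum_j\beta^{6j}+\beta^4\le\beta/2$. The right side of (3) is $O(s)$ because $\eta^2R\lesssim s$. ∎

This release has $6J=O(1+\log(1+n\varepsilon^2))$ entries. In the high privacy regime $\varepsilon\le1/\sqrt n$, six numbers serve every MLR family.

### 3.5 Withholding the Thresholds

For $\delta=0$, Proposition 3.5 gives $\eta=\varepsilon$ only when $\varepsilon\lesssim1/\log N$. We now replace $\log N$ by a polynomial in $\log^*N$.

**Proposition 3.6.** *Let $\delta\in[0,1/2]$, let $K$ be as in Theorem 1, and let $\eta=\min\{\varepsilon,\sqrt\varepsilon/(L\log^3(2L))\}$. For $n\ge CK$ there is an $(\varepsilon,\delta)$-DP release for which every MLR family has a decoder satisfying $nD_\eta(P_\theta,P_{\hat\theta})\lesssim1$ with probability at least $3/4$, for every $\theta$.*

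We use correlated sampling [KT02]. A *seed* $\rho=(\rho_x)_{x\in\mathcal X}$ consists of independent standard exponential variables. For a distribution $F$ on $\mathcal X$, let $\mathrm{CS}_\rho(F)=\arg\min_x\rho_x/F(x)$. This has law $F$, and
$$\Pr[\mathrm{CS}_\rho(F)\ne\mathrm{CS}_\rho(F')]\le2\,\mathrm{TV}(F,F').\tag{4}$$
Indeed, both equal $x$ with probability at least $\min\{F(x),F'(x)\}/\sum_y\max\{F(y),F'(y)\}$, and summing over $x$ gives (4).

For a small constant $c_1$, set
$$\Lambda=L\log^2(2L),\qquad\gamma_j=\frac{10^{-4}}{j^2},\qquad\alpha_j=\frac{c_1}{j^5\Lambda},\qquad k_j=\Big\lfloor\frac{\gamma_j^2}{\alpha_j^2}\Big\rfloor.$$
Then $k_j\alpha_j\ge10^{-9}j\Lambda/c_1$. We can therefore fix $c_1$ so that, for every $j$, two things hold: $2e^{-k_j/6}\le\gamma_j$, and Lemma 3.1(b) gives an $(\alpha_j,\alpha_j^2)$-DP interior point algorithm on $k_j$ points with failure probability $\gamma_j$. With $c_1$ fixed, $k_j\lesssim j^6\Lambda^2$.

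Let $\mathcal I_j(x)$ be the output distribution of that algorithm on the slice of a block $x$ of $b_j=k_j/u_j$ points. Let $\mathcal I_j(P)$ be the average of $\mathcal I_j(X)$ over $X\sim P^{b_j}$. The following lemma is proved in Appendix B.

**Lemma 3.7.** *For every $P$, we have $\mathbb E\,\mathrm{TV}(\mathcal I_j(X),\mathcal I_j(P))\le5\gamma_j$.*

Let $R=C_1/\eta^2$ for a large constant $C_1$, and let $B_j=\lceil30\log r_j/\varepsilon\rceil$. Let $\mathcal A_j$ be the set of pairs of integers in $[-1025r_j,1025r_j]$. For large $C_1$ we have $|\mathcal A_j|\le r_j^3$.

**Algorithm 2 (Release with withheld thresholds).** At level $J$, find the two thresholds from slices of $O(K)$ points using Lemma 3.1, so that both are valid with probability at least $0.99$. Publish them with their noisy counts. Then, independently for each side and each level $j<J$:

1. Draw and publish a fresh seed $\rho_j$.
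2. Take $B_j$ fresh blocks of size $b_j$. Block $x$ votes for $\mathrm{CS}_{\rho_j}(\mathcal I_j(x))$.
3. If some $t$ receives $V>B_j/2$ votes, set $\pi=1/(1+e^{-\varepsilon(V-2B_j/3)})$. Otherwise set $\pi=0$.
4. With probability $\pi$, publish the two noisy counts at $t$, clipped to $\mathcal A_j$. Otherwise publish a uniform element of $\mathcal A_j$. The threshold $t$ is never published.

The decoder works outward from level $J$. Let $\hat\theta_i$ denote the output of Algorithm 1 from level $i$ with $s=8i$. Having computed $\hat\theta_{j+1}$, the decoder takes $\mathrm{CS}_{\rho_j}(\mathcal I_j(P_{\hat\theta_{j+1}}))$ as the threshold of level $j$ on each side. It attaches the published counts to these thresholds and computes $\hat\theta_j$. Its final output is $\hat\theta_1$.

*Proof of Proposition 3.6.* Until the last line, implicit constants do not depend on $C_1$.

*Sample size.* Level $J$ uses $O(K)\le m/2$ points. If $J\ge2$, the votes use
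$$2\sum_{j<J}\frac{B_jk_j}{u_j}\lesssim\frac mR\cdot\frac{\Lambda^2\log R}{\varepsilon}$$
points. Put $y=R\varepsilon$. Then $R\le y^2$ and $y\ge C_1\Lambda^2\log^2(2L)$, so this number is at most $m/2$ for large $C_1$.

*Privacy.* Fix the seeds. A change in a level-$J$ block is covered by Lemmas 3.1 and 3.2. A change in the counting sample is covered by the Laplace noise. Any other change alters at most one vote, and so affects one published pair.

If the same $t$ has a majority before and after the change, then $\pi$ and $1-\pi$ each change by a factor of at most $e^\varepsilon$. Otherwise any majority, before or after, has $V\le B_j/2+1$. In that case $\pi\le e\,r_j^{-5}\le\varepsilon/(4|\mathcal A_j|)$ on both datasets. Every output then has probability in $(1\pm\varepsilon/4)/|\mathcal A_j|$ on both, and the ratio is again at most $e^\varepsilon$.

*Accuracy.* Define *ideal thresholds* by $t_J^*=t_J$ and $t_j^*=\mathrm{CS}_{\rho_j}(\mathcal I_j(P_\theta))$ for $j<J$. Let $\theta_i^*$ be the output of Algorithm 1 from level $i$, with $s=8i$, on the ideal thresholds and their unclipped noisy counts. These counts use the same noise variables as the release. Consider five bad events.

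1. *Some ideal threshold is invalid.* Since $t_j^*$ has law $\mathcal I_j(P_\theta)$ for $j<J$, this has probability at most $0.01+4\sum_j\gamma_j$.

2. *All are valid, but (3) fails for some $\theta_i^*$.* The ideal thresholds are independent of the counting sample and the noise. By Lemma 3.4 the probability is at most $\sum_ie^{-8i}$.

3. *All are valid, but a count used by some $\theta_i^*$ at a level $j<J$ lies outside the clipping range.* By Lemma 3.3 and (2), such a count has mean in $[0,1024r_j]$ and variance $O(r_j)$. Chebyshev's inequality bounds the total probability by $O(1/R)$.

4. *For some side and level, step 4 does not publish the clipped counts at $t_j^*$.* By (4) and Lemma 3.7, each vote differs from $t_j^*$ with probability at most $10\gamma_j$. More than a quarter of the votes therefore differ with probability at most $40\gamma_j$. Otherwise $1-\pi\le e^{-\varepsilon B_j/12}\le r_j^{-2}$. The total is at most $2\sum_j(40\gamma_j+r_j^{-2})$.

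5. *For some side and level, $\theta_{j+1}^*$ satisfies (3) but $\mathrm{CS}_{\rho_j}(\mathcal I_j(P_{\theta_{j+1}^*}))\ne t_j^*$.* Put $z_j=8(j+1)k_j/r_j\lesssim j^716^{-j}/C_1$. By (2), (3) and $\alpha_j\sqrt{k_j}\le1$,
$$b_jD_{\alpha_j}(P_\theta,P_{\theta_{j+1}^*})\lesssim z_j+\sqrt{z_j}.$$
On neighbours, the outputs of an $(\alpha_j,\alpha_j^2)$-DP algorithm are within total variation $2\alpha_j$. Also, $\theta_{j+1}^*$ is independent of $\rho_j$. So Lemma 2.1(a) and (4) bound the total probability by $O(\sum_jz_j^{1/4})=O(C_1^{-1/4})$.

For large $C_1$ these probabilities sum to less than $1/4$. If no bad event occurs, downward induction on $j$ shows that the decoder recovers every $t_j^*$ and that $\hat\theta_j=\theta_j^*$. Then (3) gives $mD_\eta(P_\theta,P_{\hat\theta_1})\lesssim1+\eta\sqrt R\lesssim1$. ∎

## 4 The Price of Not Knowing the Family

Define $\mathrm{Price}(N,n,\varepsilon,\delta)$ as the infimum of those $\lambda\ge1$ for which some $(\varepsilon,\delta)$-DP release on $\mathcal X^n$ has this property: every MLR family has a decoder whose error at every $\theta$ is at most $\omega_{n/\lambda}(\theta;\varepsilon)$ with probability at least $3/4$.

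**Theorem 2.** *There are constants $c,k_0>0$ such that the following holds. Let $\mathcal X=\{0,\dots,N-1\}$, let $k$ be an integer with $k_0\le k\le\min\{n/2,(\log^*N)/3\}$, and let $M$ be any $(1,c/k)$-DP algorithm on $\mathcal X^n$. Then there are two members $P,Q$ of a one-parameter exponential family on $\mathcal X$ such that*
$$\mathrm{TV}(M(P^n),M(Q^n))\le1/4.$$
*However, for every $\eta\in(0,1]$ and $n'\ge Cn/(\eta\sqrt k)$, some $\eta$-DP test on $n'$ samples distinguishes $P$ from $Q$ with both errors at most $1/4$.*

The main step is the next lemma, proved in Appendix C.

**Lemma 4.1.** *Under these hypotheses there are a set $S\subseteq\mathcal X$ of $k^6$ powers of two, split into $k^3$ consecutive groups of equal size, and distributions $\bar M_0,\dots,\bar M_{2k}$ with the following property. Take any $j\le2k$ distinct groups. If the input consists of one uniform element from each and $n-j$ zeros, in random order, then the output of $M$ is within total variation $1/100$ of $\bar M_j$.*

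*Proof of Theorem 2.* Let $P$ put mass $1-k/n$ at $0$ and spread the rest uniformly over $S$. Let $H$ be a union of topmost groups that makes up a fraction $\phi\in[\frac1{20\sqrt k},\frac1{10\sqrt k}]$ of $S$. Let $Q_0$ be $P$ conditioned on avoiding $H$.

Under $P^n$ or $Q_0^n$, with probability $1-O(1/k)$ there are at most $2k$ nonzero entries and they lie in distinct groups. Given their groups, they are independent and uniform. By Lemma 4.1, each output distribution is within $1/100+O(1/k)$ of a mixture of the $\bar M_j$ with binomial weights, where we set $\bar M_j=\bar M_0$ for $j>2k$.

The two binomial success probabilities are $k/n\le1/2$ and a number within $\phi k/n$ of it. The KL divergence of the second binomial from the first is therefore at most $2k\phi^2$. By Pinsker's inequality their total variation distance is at most $1/10$.

Now let $y=\min H$ and define $q(x)\propto p(x)e^{-x/y}$, an exponential tilt of $P$. Since $S$ consists of powers of two, $\sum_{x\in S}|e^{-x/y}-\mathbf 1\{x<y\}|\le2$. Hence $\mathrm{TV}(Q,Q_0)\le4/(nk^5)$. Altogether,
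$$\mathrm{TV}(M(P^n),M(Q^n))\le0.12+O(1/k)\le1/4.$$

Finally, $P(H)\ge\sqrt k/(20n)$ and $Q(H)\le P(H)/2$. Count the points in $H$ among $n'$ samples and add Laplace noise of scale $1/\eta$. The two means differ by at least $n'P(H)/2$, and both variances are at most $n'P(H)+2/\eta^2$. By Chebyshev's inequality, thresholding succeeds once $n'P(H)\ge C/\eta$. ∎

**Corollary 4.2.** *If $0\le\delta\le c/L$ and $n\ge CK$, then*
$$1+\varepsilon\sqrt L\ \lesssim\ \mathrm{Price}(N,n,\varepsilon,\delta)\ \lesssim\ 1+\sqrt\varepsilon\,\min\Big\{\sqrt L\log\frac L\delta,\ L\log^3(2L)\Big\}.$$

*Proof.* The upper bound follows from Theorem 1, (1) and Lemma 2.1(b). For the lower bound we may assume that $L$ is large. Apply Theorem 2 with $k=\lfloor L/3\rfloor$. The pair $\{Q,P\}$ is an MLR family, and its modulus $\omega_{n/\lambda}(\cdot\,;\varepsilon)$ vanishes when $\lambda\le c\varepsilon\sqrt k$. A decoder with error zero with probability $3/4$ would force $\mathrm{TV}(M(P^n),M(Q^n))\ge1/2$. ∎

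The same argument shows that, for $\delta\le c/L$, the conclusion of Theorem 1 can hold only with $\eta\lesssim L^{-1/2}$.

## 5 One-Parameter Exponential Families on the Real Line

Let $P_\theta$ have density proportional to $e^{\theta x}$ with respect to a base measure $\mu$ on $\mathbb R$ that is not a point mass. Here $\theta$ ranges over the interval $\Theta$ on which this density can be normalised. Such a family is MLR.

Fix $\theta$ in the interior of $\Theta$. Let $Y=X-\mathbb EX$ under $P_\theta$, and put $\sigma^2=\mathbb EY^2$ and $\zeta=\mathbb EY^4/\sigma^4$. As in [MSU22], let $\kappa(\theta)$ be the largest radius around $\theta$ on which the variance stays within a factor $2$ of $\sigma^2$. Define
$$G_\eta(h)=\mathbb E\min\{h^2Y^2,\eta|hY|\},$$
and let $h_n>0$ solve $G_\varepsilon(h_n)=1/n$.

**Theorem 3.** *For every $n$, $\varepsilon$ and $\delta\in(0,1/2]$ there is an $(\varepsilon,\delta)$-DP release on $\mathbb R^n$, depending on nothing else, with the following property. Every $\mu$ has a decoder such that, at every interior $\theta$ with $n\varepsilon\ge C\zeta\log(\zeta/\delta)$, with probability at least $3/4$,*
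$$|\hat\theta-\theta|\lesssim h_n\lesssim\frac1\sigma\Big(\frac1{\sqrt n}+\frac{\sqrt\zeta}{n\varepsilon}\Big).$$
*If also $\kappa(\theta)\ge h_n$, then $h_n\lesssim\omega_n(\theta;\varepsilon)$, so the error is at most $C\omega_n(\theta;\varepsilon)$.*

The formal versions of the main theorem of [MSU22] assume that $\zeta$ and $1/(\sigma\kappa(\theta))$ are bounded, that $n$ is large, and that $n\varepsilon$ is at least of order $\log n$ and $\zeta^2\log(1/\delta)$. Up to the constants in these conditions, they imply ours. Theorem 3 thus recovers that theorem, while removing the dependence on $\mu$ from both the private algorithm and the constant.

Some condition on the distribution is needed for a bounded price on $\mathbb R$. Theorem 2 with $k=\lfloor n/2\rfloor$ shows that every $(\varepsilon,c/n)$-DP release loses a factor of order $\varepsilon\sqrt n$ on some pair from an exponential family.

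In the analysis we measure lengths in units of $\sigma$, so $\sigma=1$. Put $\nu=\lceil n\varepsilon\rceil$ and $T=200\sqrt\zeta$. The next two lemmas are proved in Appendix D.

**Lemma 5.1.** *There is an $(\varepsilon,\delta)$-DP algorithm, using at most $2n/3$ points and not depending on $\mu$, that outputs a partition of $\mathbb R$ into at most $6\nu^3+2$ intervals. If $n\varepsilon\ge C\zeta\log(\zeta/\delta)$, then with probability at least $7/8$ every interval meeting $\{|Y|\le T\}$ has length at most $1/T$.*

**Lemma 5.2.** *Let $\eta\in(0,1]$.*

*(a) $\frac12\min\{h^2,\eta|h|/\sqrt{2\zeta}\}\le G_\eta(h)\le h^2$, and $G_\eta(\lambda h)\ge\lambda G_\eta(h)$ for $\lambda\ge1$.*

*(b) Let bars denote distributions induced on a partition with the property in Lemma 5.1. If $|h|\le1/T$ and $\theta+h\in\Theta$, then $G_\eta(h)\lesssim D_\eta(\bar P_\theta,\bar P_{\theta+h})$.*

*(c) If $|h|<\kappa(\theta)$ and $|h|\le1/T$, then $D_\eta(P_\theta,P_{\theta+h})\le20G_\eta(h)$.*

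*Proof of Theorem 3.* Publish the partition of Lemma 5.1. Replace each remaining point by its interval, and run the release of Proposition 3.5 with $\delta=0$ and $\beta=1/4$. Decode using the MLR family $\{\bar P_\theta\}$. Here $K_\beta\lesssim\log\nu/\varepsilon$, so the proposition applies. Both stages succeed with probability at least $3/4$.

Lemma 5.2(a) gives
$$n^{-1/2}\le h_n\le\max\big\{\sqrt{2/n},\ 2\sqrt{2\zeta}/(n\varepsilon)\big\}.$$
Let $\eta$ be the value in Proposition 3.5. We claim that $G_\eta(h_n)\ge1/(2n)$. This is immediate if $\eta=\varepsilon$. Otherwise $\eta^2\ge1/K_\beta\ge2\zeta/n$, because $\nu\ge C\zeta\log(2\zeta)$. Lemma 5.2(a) then gives $G_\eta(h_n)\ge G_\eta(n^{-1/2})\ge1/(2n)$.

Let $\lambda$ be a large constant, and take the constant in the hypothesis large enough that $\lambda h_n\le1/T$. Suppose that both stages succeed and $|\hat\theta-\theta|\ge\lambda h_n$. Then one of $\theta'=\theta\pm\lambda h_n$ lies between $\theta$ and $\hat\theta$, and
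$$\lambda/2\le nG_\eta(\lambda h_n)\lesssim nD_\eta(\bar P_\theta,\bar P_{\theta'})\lesssim1.$$
This is a contradiction for large $\lambda$.

For the last claim, take $h=h_n/7000$. Parts (a) and (c) of Lemma 5.2 give $nD_\varepsilon(P_\theta,P_{\theta+h})\le1/350$. By Lemma 2.1(b), $\omega_n(\theta;\varepsilon)\ge h$. ∎

## A Proof of Lemma 2.1

The argument combines coupling [ASZ18] with an intermediate distribution, as in [CKMSU19]. Let $\bar p=(p+q)/2$, $g=(q-p)/(p+q)$ and $H=\{|g|>\eta/2\}$. Since $D=2\int\bar p\min\{g^2,\eta|g|\}$,
$$\int_{H^c}\bar pg^2\le D/2,\qquad\int_H\bar p|g|\le D/\eta.$$
Let $f=\bar p\mathbf 1_{H^c}+p\mathbf 1_H=p+\bar pg\mathbf 1_{H^c}$. Its integral $Z$ is at least $1/2$. Let $P'$ have density $f/Z$. Then
$$\mathrm{TV}(P',\bar P)\le\|f-\bar p\|_1\le D/\eta.$$
On $H^c$ we have $p\ge\bar p/2$, so
$$\mathrm{KL}(P'\|P)\le\chi^2(P'\|P)=Z^{-2}\mathrm{Var}_P(f/p)\le4\int_{H^c}\bar p^2g^2/p\le4D.$$

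(a) Couple $P'^n$ and $\bar P^n$ with expected Hamming distance at most $nD/\eta$. Together with Pinsker's inequality, this gives $\mathrm{TV}(M(P^n),M(\bar P^n))\le2nD+\sqrt{2nD}$. Add the same bound for $Q$.

(b) If $\log(1/\beta)\le7$, then $nD\le1/50$. By (a), the two errors sum to more than $1/2$.

Otherwise, let $\varphi(x)$ be the probability that the test answers $Q$. By symmetry, assume that $\bar P^n(\varphi\ge1/2)\ge1/2$. The coupling, Markov's inequality and group privacy show that $E=\{\varphi\ge e^{-4nD}/2\}$ has $P'^n(E)\ge1/4$. By data processing,
$$4nD\ge P'^n(E)\log(1/P^n(E))-\log2.$$
So the error under $P$ is at least $e^{-20nD}/32\ge\beta^{2/35}/32>\beta$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.3

By validity we can choose
$$w_j\in[P(X>t_j),P(X\ge t_j)]\cap[u_j/2,4u_j].$$
The $w_j$ increase strictly, so the $t_j$ are nonincreasing. Consider a run $j_1,\dots,j_2$ with threshold $t$, and put $a=P(X>t)$ and $b=P(X\ge t)$. Then $a\le4u_{j_1}$. If $j_2<J$, then $b\le P(X>t_{j_2+1})\le64u_{j_2}$. If $j_2=J$, then $b\le1=16u_J$. This proves the first claim.

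For the second claim, reverse the order if necessary so that $P\preceq Q$. Then $q/p$ is nondecreasing on the support of $P$, and every point with $p=0<q$ lies above that support.

Define $\Delta:[0,1]\to\mathbb R$ by linear interpolation of the points $(P(A),Q(A)-P(A))$, where $A$ ranges over the sets $\{X>x\}$ and $\{X\ge x\}$ with $p(x)>0$. On the interval belonging to $x$, the slope is $q(x)/p(x)-1$. Thus $\Delta$ is concave. It is also nonnegative, since $\Delta(0)=Q(p=0)$ and $\Delta(1)=0$. Therefore
$$D_\eta(P,Q)\le\eta\Delta(0)+\int_0^1\min\{\Delta'^2,\eta|\Delta'|\}.\tag{5}$$

Every kept upper set satisfies $Q(A)-P(A)=\Delta(P(A))$. If $p(t_j)=0$, this holds because $t_j$ then lies in a gap of the support of $P$, where $q$ vanishes. Likewise, every kept lower set satisfies $P(A)-Q(A)=\Delta(1-P(A))$.

Within the run above, $\Delta$ is affine on $[a,b]$. Hence, for $j_1\le j\le j_2$,
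$$\Delta(w_j)\le\Delta(a)+\frac{w_j}b\Delta(b)\le\Delta(a)+8\cdot16^{j-j_2}\Delta(b).$$
Squaring, dividing by $r_j$ and summing the two geometric series in each run gives
$$\sum_{j=i}^J\frac{m^2\Delta(w_j)^2}{r_j}\lesssim S.\tag{6}$$

Concavity and nonnegativity give three further bounds:

- $\Delta(u)\le\max\{2,u/w\}\Delta(w)$ for all $u$ and all $0<w\le1/4$;
- $|\Delta'(u)|\le\Delta(u)/u$ for $0<u\le1/2$;
- $\Delta(0)+\int_0^u|\Delta'|\le2\max_{[0,u]}\Delta$.

If $J=1$, these bounds with (5) and (6) give $mD_\eta\le64m\eta\Delta(w_1)\lesssim\eta\sqrt{r_1S}$.

If $J\ge2$, the term $\eta\Delta(0)$ and the interval $[0,u_i]$ together contribute at most $4\eta\Delta(w_i)\lesssim\eta\sqrt{r_iS}/m$ to (5). On $[u_j,16u_j]\cap[0,1/2]$ we have $|\Delta'|\le32\Delta(w_j)/u_j$. By (2) and (6),
$$m\int_{u_i}^{1/2}\Delta'^2\lesssim\sum_{j=i}^J\frac{m\Delta(w_j)^2}{u_j}\lesssim S.$$
The interval $[1/2,1]$ is handled in the same way, using the lower thresholds and the nonnegative concave function $\Delta(1-\cdot)$. ∎

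### B.2 Proof of Lemma 3.4

Let $\xi=\hat v-v(\theta)$. Fix a unit vector $a$ and put $g=\sum_Aa_A\mathbf 1_A/\sqrt{r_{j(A)}}$. The sampling part of $\langle a,\xi\rangle$ is $\sum_{l\le m}(g(X_l)-\mathbb Eg)$.

At most four sets are kept per level, so $\|g\|_\infty\lesssim r_i^{-1/2}$. By Lemma 3.3 and (2), $mP_\theta(A\cap A')\lesssim\min\{r_{j(A)},r_{j(A')}\}$. Hence
$$m\mathbb Eg^2\lesssim\sum_{A,A'}|a_A||a_{A'}|4^{-|j(A)-j(A')|}\lesssim1.$$
By Bernstein's inequality, the sampling part has $L^s$ norm $O(\sqrt s+s/\sqrt{r_i})=O(\sqrt s)$.

A rounded noise variable at level $j$ has $L^s$ norm $O(s2^j/\varepsilon)$. So the noise part has $L^s$ norm at most a constant times
$$\sum_{j\ge i}\frac{s2^j}{\varepsilon4^j\sqrt R}\lesssim\frac{s2^{-i}}{\varepsilon\sqrt R}\le\sqrt s.$$
Thus $\|\langle a,\xi\rangle\|_{L^s}\le C_2\sqrt s$ for a constant $C_2$.

By maximality of the net, some $\theta_0\in\mathcal N$ has $\|v(\theta_0)-v(\theta)\|\le\sqrt s$. For a net point $\vartheta$, put $d=v(\vartheta)-v(\theta_0)$. If $\vartheta$ is output, then
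$$\|d\|^2\le2\langle d,\hat v-v(\theta_0)\rangle\le2\langle d,\xi\rangle+2\sqrt s\|d\|.$$
When $\|d\|\ge4\sqrt s$, this forces $\langle d/\|d\|,\xi\rangle\ge\|d\|/4$. By Markov's inequality, that has probability at most $(4C_2\sqrt s/\|d\|)^s$.

Every coordinate of $v$ is monotone in the parameter, so increments between consecutive net points have nonnegative inner products. The $l$th net point on either side of $\theta_0$ therefore has $\|d\|^2\ge ls$. For an integer $\lambda\ge16$, a union bound gives
$$\Pr\big[\|v(\hat\theta)-v(\theta_0)\|^2\ge\lambda s\big]\le2\sum_{l\ge1}\Big(\frac{16C_2^2}{\max\{l,\lambda\}}\Big)^{s/2}\le4\lambda\Big(\frac{16C_2^2}\lambda\Big)^{s/2}.$$
Since $s\ge4$, this is at most $e^{-s}$ for a large constant $\lambda$. Outside this event, monotonicity gives $\|v(\theta')-v(\theta)\|^2\lesssim s$ for every $\theta'$ between $\theta$ and $\hat\theta$. Lemma 3.3 now yields (3). ∎

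### B.3 Proof of Lemma 3.7

Drop the subscript $j$, and let $\Phi(x)=\sqrt{\mathcal I(x)}\in\mathbb R^{\mathcal X}$. Let $F,F'$ be the output distributions on two neighbours. Where $F\ge F'$,
$$\sqrt F-\sqrt{F'}\le\alpha\sqrt{F'}+\sqrt{(F-e^\alpha F')_+},$$
and privacy gives $\sum(F-e^\alpha F')_+\le\alpha^2$. Adding the symmetric bound, we get $\|\sqrt F-\sqrt{F'}\|^2\le6\alpha^2$.

Resample one coordinate of the block, and rank the resulting $b+1$ values with random tie-breaking. The slice can change only if the old or new value is among the top $2k$, which has probability at most $4k/b$. For an independent copy $X'$ of the whole block, the Efron–Stein inequality, applied to each coordinate of $\Phi$, gives
$$\mathbb E\|\Phi(X)-\Phi(X')\|^2\le b\cdot\frac{4k}b\cdot6\alpha^2\le24\gamma^2.$$
Since $\mathrm{TV}(F,F')\le\|\sqrt F-\sqrt{F'}\|$ and total variation is convex, the lemma follows. ∎

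## C Proof of Lemma 4.1

We use the Erdős–Rado theorem [ER52] in the form stated in [ALMM19]. Let $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{t+1}(x)=2^{\mathrm{twr}_t(x)}$. Suppose $a>t\ge2$ and the $t$-subsets of a set of size at least $\mathrm{twr}_t(3a\chi\log_2\chi)$ are coloured with $\chi$ colours. Then some $a$ elements have all their $t$-subsets of one colour.

Let $U$ be the set of powers of two in $\mathcal X$, so $|U|\ge\log_2N$. Put $b=k^3$ and $\delta=c/k$. For $W\subseteq U$ with $|W|\le2k$, let $M_W$ be the output distribution on $W$ padded with zeros, in random order.

For $|W|<2k$ and $x\in U\setminus W$, let $f_{W,x}$ be the density of the measure $\min\{M_{W\cup\{x\}},eM_W\}$ with respect to $M_W$. Then $0\le f_{W,x}\le e$, and privacy gives
$$\|M_{W\cup\{x\}}-f_{W,x}M_W\|_1\le\delta.$$

Colour each subset $\{z_1<\dots<z_{2k+1}\}$ of $U$ by the list of integers
$$\big\lfloor b\,\langle f_{W,z_i},f_{W,z_{i+1}}\rangle_{L^2(M_W)}\big\rfloor,\qquad W=\{z_1,\dots,z_{j+1}\}\setminus\{z_i,z_{i+1}\},\quad1\le i\le j\le2k.$$
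There are at most $(9b)^{4k^2}$ colours. Since $\log^*|U|\ge3k-1$ and $k$ is large, there is a monochromatic set of size $b^2+2k$. Let $S$ consist of its $b^2$ smallest elements. Any nonempty subset of $S$ with at most $2k+1$ elements can be extended to exactly $2k+1$ using the omitted larger elements.

Fix $W\subseteq S$ with $|W|<2k$, and let $I,I'$ be two groups lying in the same gap of $W$. By monochromaticity, the inner products $\langle f_{W,x},f_{W,y}\rangle$ for distinct $x,y\in I\cup I'$ all lie within $1/b$ of one number in $[0,e^2]$. That number cancels when we expand the square below, so
$$\Big\|\frac1b\sum_{x\in I}f_{W,x}-\frac1b\sum_{x\in I'}f_{W,x}\Big\|^2_{L^2(M_W)}\le\frac4b+\frac{2e^2}b\le\frac{19}b.$$
Hence the averages of $M_{W\cup\{x\}}$ over $x\in I$ and over $x\in I'$ are within total variation $\delta+3/\sqrt b$.

Let $\bar M_j$ be the output distribution when the $j$ lowest groups are used. Given groups $I_1<\dots<I_j$, replace $I_1$ by the lowest group, then $I_2$ by the second lowest, and so on. At each step, the old and new groups lie in the same gap of the other $j-1$ points. The total distance is at most $2k(\delta+3k^{-3/2})$. This is at most $1/100$ when $c\le1/400$ and $k_0$ is large. ∎

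## D Proofs for Section 5

### D.1 Proof of Lemma 5.1

Let $b=(2/\varepsilon)\log(8/\delta)$. A *stable histogram* adds to each bin count independent Laplace noise of scale $2/\varepsilon$, conditioned to lie in $[-b,b]$. It reports the bins whose noisy count exceeds $2b$. Every bin with more than $3b$ entries is reported, and no bin with at most $b$ entries is.

A replacement affects at most two bins, and the conditioning changes the law of their noise by at most $\delta/4$ in total variation. So the histogram is $(\varepsilon,\delta)$-DP.

The algorithm has three steps.

1. Pair up the first third of the data. Apply a stable histogram to the nonzero absolute differences, with bins $(2^{i-1},2^i]$. Let $\hat\sigma$ be the right endpoint of the highest reported bin.
2. Apply a stable histogram with bins of length $4\hat\sigma$ to the second third. Let $\hat x$ be an endpoint of the lowest reported bin.
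3. Cut the line at the points $\hat x+i\hat\sigma/\nu^2$ for $|i|\le3\nu^3$.

If either histogram reports nothing, output the trivial partition.

A difference $V$ of two independent points has $\mathbb EV^2=2$ and $\mathbb EV^4\le8\zeta$. Hence $\mathbb E[V^2;\,1<|V|\le4\sqrt\zeta]\ge1/2$. The squared right endpoints of the bins meeting this range sum to at most $86\zeta$, so one of these bins has probability at least $1/(172\zeta)$. By a Chernoff bound it is reported with probability at least $0.99$, and then $\hat\sigma\ge1$.

Given $\hat\sigma\ge1$, Chebyshev's inequality shows that some bin in step 2 has probability at least $3/8$. It too is reported with probability at least $0.99$.

The expected number of data points with $|Y|>\nu$ is at most $n/\nu^2\le1/(\nu\varepsilon)$. With probability at least $1-1/\nu$ there are at most $1/\varepsilon\le b$ such points. Every reported bin then contains an entry formed from points with $|Y|\le\nu$. It follows that $\hat\sigma\le4\nu$ and $|\hat x-\mathbb EX|\le\nu+4\hat\sigma$. The grid therefore covers $\{|Y|\le\nu\}$ with mesh at most $4/\nu$. Since $\nu\ge4T$, the lemma follows. ∎

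### D.2 Proof of Lemma 5.2

Let $f(z)=\min\{z^2,\eta|z|\}$, so that $G_\eta(h)=\mathbb Ef(hY)$. We have $f(z+z')\le4f(z)+4f(z')$. The convex function equal to $z^2$ for $|z|\le\eta$ and to $2\eta|z|-\eta^2$ otherwise lies between $f$ and $2f$. Hence $f(\mathbb EZ)\le2\mathbb Ef(Z)$ for any integrable $Z$.

(a) The upper bound and the scaling inequality hold pointwise. For the lower bound, $f(hy)/y^2$ is nonincreasing in $|y|$, and $\mathbb E[Y^2;\,|Y|>\sqrt{2\zeta}]\le1/2$. Therefore
$$\mathbb E[f(hY);\,|Y|\le\sqrt{2\zeta}]\ \ge\ \tfrac12\min\{h^2,\eta|h|/\sqrt{2\zeta}\}\ \ge\ \mathbb E[f(hY);\,|Y|>\sqrt{2\zeta}].\tag{7}$$

(b) Write $\bar D=D_\eta(\bar P_\theta,\bar P_{\theta+h})$ and $\psi=\log\mathbb Ee^{hY}\ge0$. Let $\mathbb E_T$ denote expectation conditioned on $|Y|\le T$, an event of probability at least $1/2$. Then $|\mathbb E_TY|\le2\zeta/T^3\le1/T$.

On this event, the log-likelihood ratio of the interval containing $X$ is $Z=h(Y+\tau)-\psi$ for some $\tau=\tau(X)$ with $|\tau|\le1/T$. In particular $|h(Y+\tau)|\le2$. Also,
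$$\bar D\ge\tfrac12\mathbb E_T\min\Big\{\frac{(e^Z-1)^2}{e^Z+1},\ \eta|e^Z-1|\Big\}.$$
If $\psi\ge3$, then $Z\le-1$, and so $\bar D\gtrsim\eta\ge G_\eta(h)$.

Otherwise $|Z|\le5$, and so $\bar D\gtrsim\mathbb E_Tf(Z)\gtrsim\mathbb E_Tf(Z-\mathbb E_TZ)$. Now $|hY-(Z-\mathbb E_TZ)|\le3|h|/T$. Using (7), part (a) and $T=200\sqrt\zeta$,
$$\tfrac12G_\eta(h)\le\mathbb E_Tf(hY)\le C\bar D+4f(3h/T)\le C\bar D+\tfrac14G_\eta(h).$$

(c) The second derivative of $\psi$ in $h$ is the variance of $P_{\theta+h}$. Since $|h|<\kappa(\theta)$, we get $\psi\le h^2$.

Put $Z=hY-\psi$, the log-likelihood ratio. Then $e^Z-1=hY+W$, where $W=(e^Z-1-Z)-\psi$. The term in parentheses is nonnegative and has mean $\psi$, so $\mathbb E|W|\le2h^2$. Hence
$$D_\eta(P_\theta,P_{\theta+h})\le\mathbb Ef(e^Z-1)\le4G_\eta(h)+8\eta h^2.$$
Finally, $\eta h^2\le\min\{h^2,\eta|h|/\sqrt{2\zeta}\}\le2G_\eta(h)$ by part (a). ∎
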